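# Improving Sign Random Projections Without Additional Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign random projections (SRP) estimate the angle $\theta$ between two vectors in $\mathbb R^p$ from $k$ bits each, with variance $\theta(\pi-\theta)/k$. Kang and Wong reduced this variance by storing angles to an extra vector. We ask what extra vectors are worth when no angles are stored, so that only their bits are seen. The other rows of a dataset supply such bits for free.

We prove that the asymptotic variance of the maximum likelihood estimate is never below $(1+2/p)\sin^2\theta/k$. It converges to this value as the data fill out the sphere, or any connected analytic surface which spans $\mathbb R^p$ and lies in no open hemisphere. Up to the factor $1+2/p$, this is the variance of the angle between the *unquantized* projections. With $m$ uniformly random extra vectors and $p\ge3$, the bound is approached if and only if $m/p\to\infty$. For large $p$, we give a polynomial time estimator which approaches it.

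## 1. Introduction

A random hyperplane separates two vectors with probability proportional to their angle. Goemans & Williamson (1995) used this fact to round semidefinite programs, and Charikar (2002) turned it into a hashing scheme. In signal processing it is the arcsine law, which recovers correlations from one-bit samples (Van Vleck & Middleton, 1966).

In hashing and in signal processing, a whole collection of vectors is reduced to signs, but each angle is usually estimated from two rows of bits. We determine how much is lost by ignoring the other rows.

### 1.1. Sign Random Projections

Let $X_{n\times p}$ have unit rows $x_1,\dots,x_n$, and let $R_{p\times k}$ have i.i.d. $N(0,1)$ entries. The sketch is $V=\mathrm{sgn}(XR)$, with entries $\pm1$. Let $\theta\in(0,\pi)$ be the angle between $x_1$ and $x_2$.

The usual estimate $\hat\theta_{\rm orig}$ is $\pi/k$ times the Hamming distance between the first two rows of $V$. Its variance is $\theta(\pi-\theta)/k$. The angle between the first two rows of $XR$ has asymptotic variance $\sin^2\theta/k$. The ratio is $\pi^2/4$ at a right angle, and is unbounded as $\theta\to0$.

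### 1.2. Estimators With Additional Information

Kang & Wong (2018) store the angle from each row to an extra vector. These angles fix the margins of a $2\times2$ table with cell probabilities $p_1,\dots,p_4$, and the maximum likelihood estimate (MLE) has asymptotic variance $4\pi^2/(k\sum_i1/p_i)$. They also propose larger tables, at the cost of one more stored angle per row for each extra vector. Kang et al. (2021) extend the approach to other hashing algorithms.

Other improvements orthogonalize the columns of $R$ (Ji et al., 2012), or keep one of the two rows unquantized (Li, 2019). Each of these methods changes the sketch or keeps something besides it.

## 2. Our Contributions

We use $V$ and the dimension $p$, and nothing else. Write

$$\sigma_*^2=\left(1+\frac2p\right)\sin^2\theta .$$

- No dataset gives the MLE an asymptotic variance below $\sigma_*^2/k$ (Theorem 2.2).
- This bound is the exact limit for data filling out a manifold, even one of dimension two (Theorem 3.1).
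- For uniform data in high dimension, a control variate approaches the bound in polynomial time (Theorem 4.1).
- With $m$ uniform extra vectors, the bound is approached exactly when $m/p\to\infty$. When $m/p\to0$ there is no gain, even with stored angles (Theorem 4.2).

For example, take $\theta=\pi/2$ and $p=784$. Then $k$ times the variance is $2.467$ for the Hamming distance, and $1.762$ for Kang and Wong's estimator with an extra vector at $60^\circ$ to both rows. Our limit is $1.003$.

As in Kang & Wong (2018), variances are asymptotic in $k$ with $X$ fixed. We do not use $R$. If $R$ is kept and $k\gg p$, each row can be decoded directly (Jacques et al., 2013). This is impossible when the hash key is secret, or when $R$ is the unobserved signal in one-bit correlation estimation.

Our question comes from Kang and Wong's larger tables. Fitting the full table of a dichotomized Gaussian is classical (Bock & Lieberman, 1970), and the factor $1+2/p$ is the one Tyler (1987) found for estimating a covariance from directions. Thus the lower bound is a data processing consequence of Tyler's result, and our contribution is to show when it is attained. In a related direction, Arias-Castro et al. (2023) show that ordinal comparisons determine dense point configurations. Their results concern uniqueness rather than variance.

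### 2.1. Our Estimator

We maximize the multinomial likelihood of the columns of $V$ over all $n$ unit vectors in $\mathbb R^p$, and read off the angle between the first two.

Let $r\sim N(0,I_p)$ and $S=\mathrm{sgn}(Xr)$. We write $|\cdot|$ for the Euclidean norm and $\|g\|^2=\mathbb E\,g(r)^2$. A *cell* is a set $C=\{r:\epsilon_ix_i^Tr>0\text{ for all }i\}$ with $\epsilon_i=\pm1$, and $q_C$ is its probability. A dot denotes the derivative when each $x_i$ moves with velocity $w_i$.

**Lemma 2.1.** *If no two rows are parallel, then $q_C$ is continuously differentiable in the rows, and*

$$\dot q_C=\frac1{\sqrt{2\pi}}\sum_i\epsilon_i\,\mathbb E\left[w_i^Tr\;\mathbf 1\{\epsilon_jx_j^Tr>0\ \forall j\ne i\}\ \middle|\ x_i^Tr=0\right].\tag{1}$$

*Proof.* Move $x_i$ alone, and integrate first over $x_i^Tr$. The threshold for this variable moves from $0$ with velocity $-w_i^Tr'$, where $r'$ is the component of $r$ in $x_i^\perp$. The other hyperplanes meet $x_i^\perp$ in null sets. Dominated convergence gives the $i$th term and its continuity. □

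An empty cell has $\dot q_C=0$. The *score* $s_w$ equals $\dot q_C/q_C$ on each nonempty cell, so the derivative of $\mathbb E\,g(S)$ is $\mathbb E[s_w\,g(S)]$. In particular,

$$\dot\theta=\mathbb E[s_wf],\qquad f=\pi\mathbf 1\{S_1\ne S_2\}-\theta .$$

We assume *general position*: any $\min(n,p)$ rows are linearly independent. The set of nonempty cells is then locally constant, and $XX^T$ is a smooth function of the cell probabilities. By the standard theory of multinomial models (Birch, 1964), the MLE satisfies $\sqrt k(\hat\theta-\theta)\to N(0,\sigma^2(X))$, where

$$\sigma^2(X)=\sup_{w:\,s_w\ne0}\ \dot\theta^2/\|s_w\|^2\tag{2}$$

is the Cramér–Rao bound.

### 2.2. Theoretical Variance Of Our Estimator

Call a centered function $\varphi$ of $S$ an *influence function* if $\mathbb E[s_w\varphi]=\dot\theta$ for all $w$. One example is $f$. All influence functions have the same projection onto the space of scores. This projection is the shortest influence function, and its squared norm is $\sigma^2(X)$. An influence function remains one when rows are added, so adding rows never increases $\sigma^2(X)$.

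Choose orthonormal $a_1,a_2$ with $x_{1,2}=\cos(\theta/2)a_1\pm\sin(\theta/2)a_2$. Let $P$ be the $2\times p$ matrix with rows $a_1,a_2$, and set

$$z=Pr,\qquad h_0=\frac{\sin\theta}2(z_2^2-z_1^2),\qquad h=\frac{p+2}{|r|^2}\,h_0 .$$

**Theorem 2.2.** *Every influence function satisfies $\|\varphi\|^2=\sigma_*^2+\|\varphi-h\|^2$. Hence*

$$\sigma_*^2+\|h-\mathbb E[h\mid S]\|^2\ \le\ \sigma^2(X)\ \le\ \theta(\pi-\theta).\tag{3}$$

*Proof.* Take $w_i=Ax_i$ for a matrix $A$. Replacing $x_i$ by $(I+tA)x_i$ has the same effect on $S$ as replacing $r$ by $(I+tA^T)r$. The direction of the latter has density $|\det(I+tA)|^{-1}|(I+tA^T)^{-1}u|^{-p}$ with respect to the uniform law. Differentiating,

$$s_w=\mathbb E[Y_A\mid S],\qquad Y_A=p\,u^TAu-\mathrm{tr}A,\qquad u=r/|r| .$$

Differentiating the angle gives $\dot\theta=\sin\theta\,(a_2^TAa_2-a_1^TAa_1)$.

For symmetric traceless $H$, we have $\mathbb E[u^THu\cdot u^TAu]=2\,\mathrm{tr}(HA)/(p(p+2))$. Since $h$ has the form $u^THu$, this gives $\|h\|^2=\sigma_*^2$ and

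$$\mathbb E[hY_A]=\dot\theta=\mathbb E[\varphi Y_A].\tag{4}$$

The function $h$ is itself some $Y_A$. So $\varphi-h$ is orthogonal to $h$, which proves the identity. The bounds follow because $\varphi$ is a function of $S$, and $\|f\|^2=\theta(\pi-\theta)$. □

If $n=3$ or $p=2$, the model is saturated: the probabilities of the pairs $C\cup-C$ vary freely. Then $f$ is a score, and $\sigma^2(X)=\theta(\pi-\theta)$. Thus a single extra vector is useless without its stored angles, and on a circle any number of them is useless. We next show that one more dimension changes this.

## 3. Reaching The Bound When The Data Lie On A Manifold

Let $M$ be a connected real analytic submanifold of the unit sphere, of dimension at least two, which spans $\mathbb R^p$. By analyticity, every nonempty open subset of $M$ also spans $\mathbb R^p$. Let $\beta$ be the probability that $r^\perp$ misses $M$, so that every point of $M$ receives the same bit.

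**Theorem 3.1.** *Let $x_1,x_2,\dots$ be dense in $M$ and in general position, and let $X_n$ consist of the first $n$ points. If $\beta<1/16$, then*

$$\sigma_*^2\ \le\ \lim_{n\to\infty}\sigma^2(X_n)\ \le\ \frac{\sigma_*^2}{1-4\sqrt\beta}.$$

*In particular, the limit is $(1+2/p)\sin^2\theta$ if $M$ lies in no open hemisphere.*

The assumptions on the points hold almost surely for i.i.d. samples from a positive density on $M$. If the density has mean zero, then $\beta=0$. For the positive orthant, $\beta=2^{1-p}$.

The idea is that a motion of all the data with finite Fisher information must be linear, up to rescaling the rows. We need three lemmas. Let $T_y$ be the linear span of $y$ and the tangent space of $M$ at $y$, so that $\dim T_y\ge3$. We call $y\in M\cap u^\perp$ a *crossing point* of $u^\perp$ if $T_y\not\subset u^\perp$.

We use Minkowski's theorem (Schneider, 2014, Section 8.2). If distinct unit vectors $n_i$ span a Euclidean space of dimension at least two, and $\sum\mu_in_i=0$ with all $\mu_i>0$, then some convex polytope has outer facet normals $n_i$ and facet volumes $\mu_i$.

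**Lemma 3.2.** *Let $s\in L^2$ depend only on $r/|r|$, and let $v:M\to\mathbb R^p$ be continuous. Suppose that*

$$\mathbb E[s\mathbf 1_C]=\dot q_C\tag{5}$$

*for every cell of finitely many pairwise nonparallel points $y\in M$, moving with velocities $v(y)$. If pairwise nonparallel crossing points $y_1,\dots,y_N$ of $u^\perp$ span $u^\perp$, then*

$$\sum_i c_iy_i=0\quad\Longrightarrow\quad\sum_i c_i\,u^Tv(y_i)=0.\tag{6}$$

*Proof.* First let the unit vector $u$ be a Lebesgue point of $|s|$ on the sphere. Write $c_i=\mu_i^+-\mu_i^-$ with $\mu_i^\pm>0$. Minkowski's theorem gives a polytope

$$Q=\{\zeta\in u^\perp:\alpha_i^+<y_i^T\zeta<\alpha_i^-\text{ for all }i\}$$

whose facet at level $\alpha_i^\pm$ has volume $\mu_i^\pm$.

Since $y_i$ is a crossing point, for small $t>0$ there are points $y_i^\pm\in M$ within $O(t)$ of $y_i$ with $u^Ty_i^\pm=-t\alpha_i^\pm$. These points are pairwise nonparallel. Consider their cell

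$$C_t=\{r:r^Ty_i^+>0>r^Ty_i^-\text{ for all }i\}.$$

The slice $\{\zeta\in u^\perp:u+t\zeta\in C_t\}$ converges to $Q$, facet by facet. The slice is bounded and nonempty, so the convex cone $C_t$ is generated by it. Hence $C_t$ meets the sphere within $O(t)$ of $u$, and $\mathbb E[s\mathbf 1_{C_t}]=O(t^{p-1})$.

In polar coordinates, the terms of (1) are surface integrals over the facets, with a common constant $K_p>0$. By continuity of $v$,

$$\dot q_{C_t}=K_p\,t^{p-2}\Big(\sum_i(\mu_i^+-\mu_i^-)\,u^Tv(y_i)+o(1)\Big).$$

Comparing orders in (5) proves (6).

For general $u$, take Lebesgue points $u'\to u$ and crossing points $y_i'\to y_i$ of $u'^\perp$. These still have rank $p-1$, so they satisfy linear relations with coefficients $c_i'\to c_i$. Now pass to the limit. □

The next lemma is an infinitesimal form of the fundamental theorem of projective geometry, with hyperplane sections of $M$ in place of lines.

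**Lemma 3.3.** *If a continuous $v$ satisfies the conclusion of Lemma 3.2, then there is a matrix $A$ such that $v(x)-Ax$ is a multiple of $x$ for all $x\in M$.*

*Proof.* Fix $x_0\in M$. Choose $y_1,\dots,y_p\in M$ such that

- (a) any $p$ of the points $x_0,y_1,\dots,y_p$ are independent;
- (b) for each of these $p+1$ points $y$, the space $T_y$ and any $p-3$ of the $y_j$ other than $y$ together span $\mathbb R^p$.

Each requirement holds on an open dense subset of $M^p$, because open subsets of $M$ span $\mathbb R^p$. Both persist when $x_0$ is replaced by a nearby $x$.

Use superscripts for coordinates in the basis $y_1,\dots,y_p$. Subtracting a linear map from $v$ preserves (6), so assume that $v(y_j)=0$ for all $j$. Near $x_0$, set

$$\lambda_i=v^i(x)/x^i,\qquad t_i=\log|x^i| .$$

*Step 1.* Suppose that distinct points $x,x'$ near $x_0$ have the same ratio $x^i/x^j$. The kernel of $\ell(\zeta)=\zeta^i-(x^i/x^j)\zeta^j$ contains $x$, $x'$ and all $y_l$ with $l\ne i,j$. These points span it, and are crossing points by (b). The vector $x/x^i-x'/x'^i$ is a combination of those $y_l$. So (6) says that $\lambda_i-\lambda_j$ takes the same value at $x$ and $x'$.

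Thus $\lambda_i-\lambda_j=g_{ij}(t_i-t_j)$ for some function $g_{ij}$. For distinct $i,j,l$, the map $(t_i-t_j,\,t_j-t_l)$ is a submersion by (b). Hence the $g_{ij}$ are continuous, and

$$g_{ij}(t)+g_{jl}(t')=g_{il}(t+t')$$

on an open set of pairs $(t,t')$. This is Pexider's equation, whose continuous local solutions are affine with a common slope. So there is one constant $\gamma$ such that, near $x_0$,

$$\lambda_i-\lambda_j=\gamma(t_i-t_j)+\text{constant}\qquad\text{for all }i,j.$$

*Step 2.* We show that $\gamma=0$. The pair $(\xi,\omega)=(x^1/x^3,\,x^2/x^3)$ fills an open subset of the plane. Choose a line $\omega=\alpha\xi+\delta$ through this set with $\alpha\delta\ne0$, and let $\ell(\zeta)=\zeta^2-\alpha\zeta^1-\delta\zeta^3$.

For $j\ge4$, the projection of $T_{y_j}$ onto the first three coordinates has dimension at least two, by (b). So all but finitely many lines make $y_4,\dots,y_p$ crossing points of $\ker\ell$, and we choose such a line.

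Apply (6) to $y_4,\dots,y_p$ and any three points near $x_0$ lying over distinct points of the line. It shows that $\ell(v(x))/x^3$ is an affine function of $\xi$ along the line. By Step 1,

$$\frac{\ell(v(x))}{x^3}=\omega(\lambda_2-\lambda_3)-\alpha\xi(\lambda_1-\lambda_3)=\gamma\big(\omega\log|\omega|-\alpha\xi\log|\xi|\big)+\text{affine}.$$

The second derivative in $\xi$ is $-\gamma\alpha\delta/(\xi\omega)$, so $\gamma=0$.

*Step 3.* The differences $\lambda_i-\lambda_j$ are now constant, which proves the lemma near $x_0$. If two matrices work on the same open set, every point of that set is an eigenvector of their difference. Finitely many proper subspaces cannot cover an open subset of $M$, so the difference is a multiple of $I$. The traceless part of $A$ is therefore locally constant, and $M$ is connected. □

**Lemma 3.4.** *For almost every $u$, the hyperplane $u^\perp$ either misses $M$ or is spanned by its crossing points.*

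*Proof.* Apply Sard's theorem to the projection $(u,x)\mapsto u$ on $\{(u,x):x\in M,\ u^Tx=0\}$. It shows that almost every hyperplane which meets $M$ has a crossing point. By a countable covering, it suffices to work near one pair $(u_0,x_0)$ where $x_0$ is a crossing point.

Write $\ell_a(x)=a^Tx$. For $u$ in a small ball of $\mathbb R^p$, the zeros of $\ell_u$ in a small chart around $x_0$ form a connected graph $Z_u$ of positive dimension. It consists of crossing points and depends analytically on $u$. If one $Z_u$ has rank $p-1$, then almost all do, since some minor is a nonzero analytic function of $u$.

Suppose instead that the largest rank is at most $p-2$. On a smaller ball where this rank is attained, there is an analytic vector $b(u)$, never a multiple of $u$, with $\ell_{b(u)}=0$ on $Z_u$. Since $\ell_{b(u)}$ vanishes on no open subset of $M$, we can factor

$$\ell_{b(u)}(x)=g(u,x)\,\ell_u(x)^\nu ,$$

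where $\nu\ge1$, and $g$ is analytic and not identically zero on the hypersurface $\{(u,x):x\in Z_u\}$.

Differentiate in $u$, $\nu-1$ times in a direction $a$ and once in a direction $a'$. The left side remains linear in $x$. On $Z_u$, the right side becomes $\nu!\,g\,\ell_a^{\nu-1}\ell_{a'}$. So multiplication by $g\ell_a^{\nu-1}$ preserves the finite dimensional space of linear functions restricted to $Z_u$.

Evaluation at a point of $Z_u$ is an eigenvector of the adjoint of this multiplication. So every value of $g\ell_a^{\nu-1}$ is an eigenvalue. Since $Z_u$ is connected, $g\ell_a^{\nu-1}$ is constant on $Z_u$, for every $a$.

This rules out $\nu\ge2$, because we can choose $\ell_a$ to be nonzero at a point where $g\neq0$, and zero at another point of $Z_u$. Hence $\nu=1$, and $g$ equals a constant $g(u)$ on each $Z_u$. But then $b(u)-g(u)u$ is another choice of $b$, and it has $\nu\ge2$. This is a contradiction. □

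*Proof of Theorem 3.1.* Let $s_n$ be the shortest influence function for $X_n$, which is a score. For $n<n'$, the function $s_{n'}$ is the projection of $s_n$ onto the scores of $X_{n'}$. Thus $\|s_n-s_{n'}\|^2=\sigma^2(X_n)-\sigma^2(X_{n'})$. So $s_n$ converges in $L^2$ to some $s$, and

$$\lim\sigma^2(X_n)=\|s\|^2=\mathbb E[sf].$$

We first construct the velocity field of $s$. For $x,y\in M$ at angle $\theta_{xy}$, define the continuous function

$$\Gamma_s(x,y)=-\pi\sin\theta_{xy}\ \mathbb E\big[s\,\mathbf 1\{\mathrm{sgn}(x^Tr)\ne\mathrm{sgn}(y^Tr)\}\big].$$

Let $w_i^{(n)}\perp x_i$ be velocities with score $s_n$. Differentiating $x_i^Tx_j$ gives

$$x_j^Tw_i^{(n)}+x_i^Tw_j^{(n)}=\Gamma_{s_n}(x_i,x_j).$$

Adding an infinitesimal rotation does not change the score, so assume that the matrix $(x_j^Tw_i^{(n)})_{i,j\le p}$ is symmetric. Then $w_j^{(n)}$ converges to some $w_j$ for each $j\le p$. Define a continuous $v$ on $M$ by

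$$x_j^Tv(x)=\Gamma_s(x,x_j)-x^Tw_j,\qquad j=1,\dots,p.$$

Then $w_i^{(n)}\to v(x_i)$ for every $i$. So (5) holds for cells of data points. By density and Lemma 2.1, it holds for all cells of pairwise nonparallel points of $M$.

By Lemmas 3.2 and 3.3, $v(x)=Ax$ up to a radial term, which does not affect the cells. Hence $s$ and $Y=Y_A$ have the same integral over every cell of data points. That is, $s=\mathbb E[Y\mid\mathcal F]$, where $\mathcal F$ is generated by the whole sequence of signs.

Suppose that $u^\perp$ is spanned by crossing points, and that $u'$ gives the same sequence of signs as $u$. Every neighborhood of a crossing point contains data of both signs, so $u'$ is orthogonal to every crossing point. Thus $u'$ has the same direction as $u$. By Lemma 3.4, the conditional law of $r/|r|$ given $\mathcal F$ is a point mass outside an event of probability $\beta$. Outside this event, $s=Y$.

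Write $Y=u^THu$ with $H$ symmetric and traceless. We have

$$\mathbb E(r^THr)^4=12(\mathrm{tr}H^2)^2+48\,\mathrm{tr}H^4\le15\big(\mathbb E(r^THr)^2\big)^2 .$$

Since $|r|$ is independent of $u$ and $\mathbb E|r|^8\ge(\mathbb E|r|^4)^2$, also $\mathbb EY^4\le15\|Y\|^4$. By Cauchy–Schwarz, $\|s\|^2\ge(1-4\sqrt\beta)\|Y\|^2$. Finally, (4) gives

$$\|s\|^2=\mathbb E[Yf]=\mathbb E[Yh]\le\sigma_*\|Y\|\le\frac{\sigma_*\|s\|}{(1-4\sqrt\beta)^{1/2}} .$$

This is the upper bound, and Theorem 2.2 is the lower bound. A hyperplane which misses the connected set $M$ leaves it in an open hemisphere, which proves the last statement. □

## 4. Building A Cheaper Estimator When $p$ Is Large

Theorem 3.1 does not say how many rows are needed, and the full likelihood is expensive. We now fix $x_1,x_2$ and take the other rows to be i.i.d. uniform unit vectors $e_1,\dots,e_m$, unknown to the estimator. Let $X_e$ be the matrix of these rows, $G=X_eX_e^T$, and $b=\mathrm{sgn}(X_er)$. In this section, $c$ and $C$ denote positive absolute constants.

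### 4.1. A Control Variate From The Other Rows

By Theorem 2.2, we would like to subtract $F(z)=f-h_0$ from each term of the Hamming distance. We cannot observe $z$, but we can predict it from $b$ with the linear decoder of one-bit compressed sensing (Plan & Vershynin, 2013). Set

$$\hat z=\kappa\sum_{i=1}^mb_i\,Pe_i,\qquad\kappa=\sqrt{\frac\pi2}\,\frac pm,\qquad\tau=\left(\frac pm\right)^{1/5}.$$

For $m>p$, smooth $F$ by $F_\tau(z)=\mathbb E\,F(\sqrt{1-\tau^2}\,z+\tau\xi)$, where $\xi\sim N(0,I_2)$. Our control variate is $\psi(b)=F_\tau(\hat z)$.

The function $\psi$ depends on the data only through angles, since

$$Pe_i=\left(\frac{e_i^T(x_1+x_2)}{2\cos(\theta/2)},\ \frac{e_i^T(x_1-x_2)}{2\sin(\theta/2)}\right).$$

Its mean is unknown. However, the mean is so insensitive to the extra vectors that we can estimate it from the same sketch.

**Algorithm 1: Control Variate Estimator**

1. Estimate all pairwise angles by Hamming distances. Substitute them into $\psi$ and $G$ to get $\hat\psi$ and $\hat G$.
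2. Let $\hat X_e\hat X_e^T$ be the best positive semidefinite approximation to $\hat G$ of rank at most $p$.
3. Let $\hat\mu$ be the average of $\hat\psi(\mathrm{sgn}(\hat X_er'))$ over $k^2$ fresh Gaussian vectors $r'$.
4. Let $\bar\psi$ be the average of $\hat\psi(b)$ over the $k$ columns of the sketch.
5. Return $\tilde\theta=\hat\theta_{\rm orig}-\bar\psi+\hat\mu$.

This takes $O(m^2k+m^3+k^2mp)$ operations, counting an evaluation of the bivariate normal distribution function as one operation.

**Theorem 4.1.** *Let $4p\le m\le p^2$. For almost every $X_e$, we have $\sqrt k(\tilde\theta-\theta)\to N(0,\tilde\sigma^2)$, where $\tilde\sigma^2\ge\sigma^2(X)$. There is an event $\mathcal G$, depending on $X_e$ and of probability at least $1-Ce^{-cp}$, such that*

$$\mathbb E\big[(\tilde\sigma^2-\sigma_*^2)\,\mathbf 1_{\mathcal G}\big]\le C\,(p/m)^{1/5}.$$

*Proof.* Put $\varepsilon^2=p/m$, so that $1/p\le\varepsilon^2\le1/4$.

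*Step 1: the influence function.* Hold the function $\psi$ fixed, and let $\mu(G')$ be its mean when $b$ is the sign of $N(0,G')$. By Lemma 2.1, $\mu$ is continuously differentiable near $G$ on the manifold of positive semidefinite matrices of rank $p$. Let $B$ be its gradient on this manifold, and let $J$, with rows $J_i$, be its gradient with respect to $X_e$. Then

$$\langle B,\,WX_e^T+X_eW^T\rangle_F=\langle J,W\rangle_F\qquad\text{for all }W.$$

Let $\Pi$ project onto the column space of $X_e$. Tangency of $B$ means that $(I-\Pi)B(I-\Pi)=0$. So the choice $W=(I-\Pi/2)BX_e(X_e^TX_e)^{-1}$ gives $WX_e^T+X_eW^T=B$, and hence

$$\|B\|_F^2\le\|J\|_F^2/\lambda_{\min}(X_e^TX_e).\tag{7}$$

The observed and simulated distributions of $b$ differ by $O_P(k^{-1/2})$, and $\hat\psi\to\psi$ on the finite set $\{\pm1\}^m$. So replacing $\hat\psi$ by $\psi$ changes $\tilde\theta$ by $o_P(k^{-1/2})$. The simulation error is $O_P(1/k)$.

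The derivative of the rank $p$ approximation at $G$ is the orthogonal projection onto the tangent space. Therefore $\mu(\hat X_e\hat X_e^T)-\mu(G)=\langle B,\hat G-G\rangle_F+o_P(k^{-1/2})$. Also, $\hat G_{ij}$ is the sine of $\pi/2$ times the average of $b_ib_j$. Thus, up to $o_P(k^{-1/2})$, the error $\tilde\theta-\theta$ is the average over the columns of

$$\varphi=f-\psi+b^TB'b-\mathbb E[b^TB'b-\psi],\qquad B'_{ij}=\tfrac\pi2\sqrt{1-G_{ij}^2}\;B_{ij}.$$

The means of $b^TB'b$ and $\psi$ both have derivative $\langle B,\dot G\rangle_F$ along motions of unit rows. So $\varphi$ is an influence function, and $\tilde\sigma^2=\|\varphi\|^2\ge\sigma^2(X)$.

Independence of $|r|$ and $r/|r|$ gives $\|h-h_0\|^2=2\sin^2\theta/p$. By Theorem 2.2,

$$\tilde\sigma^2-\sigma_*^2\le C\big(1/p+\|F-\psi\|^2+\mathrm{Var}[b^TB'b]\big).\tag{8}$$

Here norms and variances are over $r$, with $X_e$ fixed.

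*Step 2: smoothing.* The function $f$ is even and bounded by $\pi$, and $h_0$ is a quadratic form. So $\nabla F_\tau(0)=0$, and the Hessian of $F_\tau$ is bounded by $C\tau^{-2}$. Replacing $z$ by $\sqrt{1-\tau^2}z+\tau\xi$ flips each of $S_1,S_2$ with probability $\arcsin(\tau)/\pi$, and changes $h_0$ by $O(\tau)$ in $L^2$. By Jensen's inequality, $\|F-F_\tau\|^2\le C\tau$.

By (4), $\mathbb E[f\,(r^TAr-\mathrm{tr}A)]=\sin\theta\,(a_2^TAa_2-a_1^TAa_1)$. The same holds for $h_0$ by direct calculation. Thus $F$ has no Hermite component of degree two, and neither does $F_\tau$. Gaussian integration by parts gives

$$\mathbb E\big[r\,\nabla F_\tau(z)^T\big]=0.\tag{9}$$

*Step 3: decoding.* Fix $y\ne0$ and $N\in\{m-1,m\}$. Over the extra vectors, the sum $\kappa\sum_{j\le N}\mathrm{sgn}(e_j^Ty)Pe_j$ has mean

$$\frac Nm\cdot\frac p{\mathbb E|r|}\cdot\frac{Py}{|y|}=(\sqrt p+O(1))\frac{Py}{|y|}.$$

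Its fourth central moment is at most $C\kappa^4m^2/p^2\le C\varepsilon^4$, since $\mathbb E|Pe_j|^4\le8/p^2$.

Now let $y$ be standard Gaussian in $\mathbb R^p$ or in a fixed hyperplane. Then $|y|$ is independent of $y/|y|$, with $\mathbb E(|y|-\sqrt p)^4\le C$ and $\mathbb E(|Py|/|y|)^4\le C/p^2$. So the sum is within $C\varepsilon$ of $Py$ in $L^4$.

In particular, $\mathbb E|\hat z-z|^4\le C\varepsilon^4$. Since $|F_\tau(\hat z)-F_\tau(z)|\le C\tau^{-2}(|z|+|\hat z|)|\hat z-z|$, we get

$$\mathbb E\|F-\psi\|^2\le C(\tau+\varepsilon^2\tau^{-4}).\tag{10}$$

*Step 4: the mean of $\psi$ is insensitive.* Let $r^{(i)}$ be the projection of $r$ onto $e_i^\perp$, and let $\hat z^{(i)}=\kappa\sum_{j\ne i}\mathrm{sgn}(e_j^Tr^{(i)})Pe_j$. By (1),

$$J_i=\frac{\mathbb E_r[r^{(i)}\Delta_i]}{\sqrt{2\pi}},\qquad\Delta_i=F_\tau(\hat z^{(i)}+\kappa Pe_i)-F_\tau(\hat z^{(i)}-\kappa Pe_i).$$

By (9), subtracting $2\kappa\nabla F_\tau(z)^TPe_i$ from $\Delta_i$ does not change $J_i$. The remainder has absolute value at most

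$$C\tau^{-2}\kappa|Pe_i|\,\big(|\hat z^{(i)}-z|+\kappa|Pe_i|\big).$$

Bessel's inequality gives $|\mathbb E_r[r^{(i)}g]|\le\|g\|$ for every $g$, with no factor depending on $p$. We have $z=Pr^{(i)}+(e_i^Tr)Pe_i$, and Step 3 applies to $y=r^{(i)}$ given $e_i$. Hence

$$\mathbb E|J_i|^2\le C\tau^{-4}\kappa^2\,\mathbb E\big[|Pe_i|^2(\varepsilon^2+|Pe_i|^2)\big]\le C\tau^{-4}\kappa^2\varepsilon^2/p .$$

Summing over $i$,

$$\mathbb E\|J\|_F^2\le C\tau^{-4}\varepsilon^4.\tag{11}$$

*Step 5: the quadratic form.* Cheng & Chen (2026) give a general variance inequality for quadratic forms in Gaussian signs. We prove the case needed here.

Split the extra vectors into at most $\lceil8m/p\rceil$ blocks of size at most $\lceil p/8\rceil$. Let $\mathcal G$ be the event that $\lambda_{\min}(X_e^TX_e)\ge c\varepsilon^{-2}$, and that the Gram matrix of every union of two blocks has its eigenvalues in $[c,C]$.

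For $N\ge q$, the singular values of an $N\times q$ Gaussian matrix lie within $\sqrt q+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). The $e_i$ are normalized Gaussian vectors, and $m\le p^2$. So concentration of their norms and a union bound give $\mathbb P[\mathcal G]\ge1-Ce^{-cp}$.

Work on $\mathcal G$. Let $D$ be symmetric with zero diagonal, and supported on a union of two blocks. Write the projections in these blocks as $y+\sqrt c\,\xi$, where $y,\xi$ are independent Gaussians and $\xi$ is standard. Given $y$, the signs are independent. Their conditional means $\eta_i$ are odd $C$-Lipschitz functions of $y_i$. Therefore

$$\mathrm{Var}[b^TDb\mid y]\le4|D\eta|^2+2\|D\|_F^2,\qquad\mathbb E[b^TDb\mid y]=\eta^TD\eta .$$

The Gaussian Poincaré inequality gives $\mathrm{Var}[\eta^TD\eta]\le C\,\mathbb E|D\eta|^2$. Applied to each coordinate of $D\eta$, it also gives $\mathbb E|D\eta|^2\le C\|D\|_F^2$. Hence $\mathrm{Var}[b^TDb]\le C\|D\|_F^2$.

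The matrix $B'$ is a sum of at most $C\varepsilon^{-4}$ such matrices with disjoint supports. By Cauchy–Schwarz and (7), on $\mathcal G$,

$$\mathrm{Var}[b^TB'b]\le C\varepsilon^{-4}\|B\|_F^2\le C\varepsilon^{-2}\|J\|_F^2 .$$

Together with (8), (10) and (11), this bounds the expectation in the theorem by $C(1/p+\tau+\varepsilon^2\tau^{-4})\le C(p/m)^{1/5}$. □

### 4.2. The Number Of Extra Vectors

**Theorem 4.2.** *Fix $\theta\in(0,\pi)$, and let $p\ge3$ and $m\ge1$ vary along any sequence.*

*i) $\mathbb E\,\sigma^2(X)-(1+2/p)\sin^2\theta\to0$ if and only if $m/p\to\infty$.*

*ii) If $m/p\to0$, then $\mathbb E\,\sigma^2(X)\to\theta(\pi-\theta)$. The same holds for the Cramér–Rao bound when every angle involving an extra vector is known.*

*Proof.* i) By passing to subsequences, assume that $p$ is constant or tends to infinity.

Suppose that $m/p\to\infty$. If $p$ is constant, apply Theorem 3.1 to the sphere and use bounded convergence. If $p\to\infty$, keep $\min(m,p^2)$ extra vectors and apply Theorem 4.1. Outside $\mathcal G$, use $\sigma^2(X)\le\pi^2/4$.

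Conversely, suppose that $m\le\alpha p$ along a subsequence. By (3), it suffices to show that $h$ cannot be predicted from $(S,X_e)$ with vanishing mean squared error. If $p$ is constant, then for each $X_e$ the prediction takes at most $2^{\alpha p+2}$ values. The law of $h$ is fixed and has no atoms, so the error stays bounded below.

If $p\to\infty$, we may replace $h$ by $h_0$. Choose $\lfloor p/2\rfloor$ orthogonal planes, the first of which contains $x_1,x_2$. The components of $r$ in these planes are independent. By rotation invariance, they have equal mutual information with $(b,X_e)$. The total is at most $I(r;b\mid X_e)\le m\log2$. Allowing for the two remaining bits,

$$I(h_0;S,X_e)\le(3\alpha+2)\log2 .$$

The variable $h_0$ is $\sin\theta$ times a product of two independent standard normals, so it has a finite differential entropy $H_0$. The Gaussian maximum entropy bound shows that every prediction has mean squared error at least $(2\pi e)^{-1}e^{2H_0}4^{-(3\alpha+2)}$.

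ii) For $j=1,2$, write $x_j=x_j'+x_j''$, with $x_j'$ in the span of the extra vectors and $x_j''$ orthogonal to it. Then $\mathbb E|x_j'|^2=m/p\to0$. Rotate $x_2''$ away from $x_1''$ in their plane, at unit angular speed. This changes no angle involving an extra vector, and $\dot\theta\to1$ in probability.

Revealing $X_er$ can only increase the Fisher information of this motion, and the law of $X_er$ does not change. Given $X_er$, the pair $(x_1^Tr,x_2^Tr)$ is normal. Its mean is $(x_1'^Tr,x_2'^Tr)$, which the motion leaves fixed, and its covariance is the Gram matrix of $x_1'',x_2''$.

The information in the two signs is continuous in this mean and covariance. It is bounded by the information in the normal pair itself, which does not depend on the mean. So its average over $X_er$ converges in probability to its value at $x_1'=x_2'=0$, which is $1/(\theta(\pi-\theta))$.

Using this motion in (2) gives the lower bound $\theta(\pi-\theta)-o_P(1)$, with or without the stored angles. The Hamming distance gives the matching upper bound. □

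## 5. Future Work

We do not know the limiting variance when $m/p$ tends to a positive constant, and we do not expect the exponent $1/5$ to be sharp. Our bounds on the number of rows are for uniform data, and it would be useful to have such bounds for manifolds.

We have run no experiments, and our results do not say how large $k$ must be. In particular, we claim no improvement when $k$ is much smaller than $p$.

## 6. Conclusion

The variance of the Hamming distance splits into $(1+2/p)\sin^2\theta/k$ and a remainder. The first part would be present even if the directions of the projections were known up to a linear change of coordinates. The bits of the other rows can remove all of the remainder, with no stored angles. For uniform data, they do so exactly when the number of rows grows faster than the dimension.
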